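# Blind sparse seismic deconvolution under the earth Q model: uniqueness from one trace and a sharp error rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint recovery of the source wavelet, the quality factor and the reflectivity from seismic data. Without attenuation, one trace cannot separate the wavelet from the reflectivity. We prove that under the earth Q model, with $1/2<Q<\infty$, it can. For any exponentially decaying wavelet and any finite spike train, one noiseless trace determines the reflector times, the $Q$ of every layer above the last reflector, and the wavelet and amplitudes up to a common scale. When all internal multiples are included and there are at least two interfaces, only the polarity remains ambiguous. For primary reflections we also prove a global Lipschitz error bound. It assumes wavelets of bounded duration and energy, a compact class of spike trains obeying a generic condition, and a sufficiently long record. If $Q$ is uniform in depth, the minimax squared error of the reflectivity from $N$ traces of horizontal layers, in white noise of level $\sigma$, is at most of order $\min\{1,Q^2\sigma^2/N\}$. This order is attained on classes that allow small time shifts. The constants are independent of $Q$, $\sigma$ and $N$, but are not explicit.

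*Keywords:* Seismic inversion; Blind deconvolution; Sparse reflectivity; Earth Q model; Identifiability

## 1. Introduction

In reflection seismology, a pulse is sent into the ground and its echoes from layer boundaries are recorded at the surface. A recorded trace depends on the emitted pulse (the wavelet), on the positions and strengths of the boundaries (the reflectivity), and on the absorption along the path, which is described by the quality factor $Q$ [1,2]. Usually none of the three is measured directly.

Pereg and Cohen [3] showed that a separated spike train can be stably recovered from an attenuated trace by $\ell_1$ minimization. Pereg, Cohen and Vassiliou [4] extended the method to three-dimensional data, and stated a squared-error bound proportional to $1/N$ for $N$ traces of horizontal layers. Both analyses take the wavelet and $Q$ as given. In the field example of [4], the wavelet is postulated and $Q$ is estimated beforehand. Our goal is to find out whether the data themselves determine these quantities, and how accurately.

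For time-invariant convolution the answer is negative, since factors can be moved between the wavelet and the reflectivity. Sparsity alone does not prevent this [5]. Existing theory adds a minimum-phase wavelet and a white reflectivity [6], a random sparse reflectivity [7,8], generic subspaces [9,10], or several different channels or offsets [11,12]. For lossless layered media with multiples, uniqueness has been proved when the source is known [13,14].

Nonstationary methods, such as Gabor deconvolution [15] and the sparse-spike method of Sui and Ma [16], estimate a wavelet together with the reflectivity in attenuating media. To our knowledge, there is no uniqueness theorem or error bound for the joint recovery of an arbitrary wavelet, $Q$ and the reflectivity.

The closest mathematical results concern fractional diffusion. Janno and Kian [17] used the jump of a Laplace transform across its branch cut to identify a source, and recovered its temporal and spatial factors together when the fractional order is irrational; see also [18]. Ashurov and Yamamoto [19] determined an irrational order and a temporal factor from one scalar observation in a known medium. The use of a branch point to separate factors comes from this literature.

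This paper shows that constant-Q attenuation removes the ambiguity of blind deconvolution.

- For finite spike trains, exponentially decaying wavelets and layer-dependent $Q\in(1/2,\infty)$, one trace determines the model up to scale (Theorem 1). We assume nothing about phase, randomness, separation or irrationality.
- With all internal multiples and at least two interfaces, it determines the model up to polarity (Theorem 2).
- For primaries, on the bounded classes of Section 3.2, the inverse map is globally Lipschitz. For uniform $Q$ its constant is $O(Q)$ all the way to the lossless limit, where uniqueness is lost (Theorem 4).
- The factor $Q$ cannot be improved, which yields the minimax rate (Theorem 5).

The paper is organized as follows. Section 2 describes the model and Section 3 states the results. Section 4 gives examples that show the role of the assumptions, and Section 5 concludes. The proofs are in the appendices.

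## 2. Signal model

### 2.1. Reflectivity model

The reflectivity is a finite spike train
$$x=\sum_{m=1}^k c_m\delta_{t_m},\qquad 0=t_0<t_1<\dots<t_k,\quad c_m\in\mathbb R\setminus\{0\}.\tag{1}$$
The times need not lie on a grid. Capital letters denote Laplace transforms, so $X(z)=\sum_m c_me^{-t_mz}$. A tilde marks a second, competing model.

A wavelet $s$ is *admissible* if it is real, nonzero, and $\int_{\mathbb R}|s(t)|e^{\epsilon|t|}dt<\infty$ for some $\epsilon>0$. This covers the Ricker wavelet and every nonzero integrable wavelet of finite duration.

### 2.2. Earth Q model

We choose the time unit so that the reference frequency of the dispersion law is one. For $1/2<Q<\infty$, put
$$\gamma=\frac2\pi\arctan\frac1{2Q}\in\Big(0,\frac12\Big),\qquad \kappa_\gamma(p)=\frac{p^{1-\gamma}}{\cos(\pi\gamma/2)}.\tag{2}$$
Then $1/(4Q)\le\gamma\le1/(\pi Q)$. For $\omega>0$ we have $\kappa_\gamma(i\omega)=\omega^{1-\gamma}(i+\frac1{2Q})$, so $e^{-t\kappa_\gamma}$ is the propagation factor of [4, Eq. (7)]. The lossless case is $\kappa_0(p)=p$.

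We allow $Q$ to be any measurable function of two-way time with values in a compact subset of $(1/2,\infty)$. The trace $y$ of primary reflections is given by
$$Y(p)=S(p)G(p),\qquad G(p)=\sum_{m=1}^kc_me^{-\Phi_m(p)},\qquad \Phi_m(p)=\int_0^{t_m}\kappa_{\gamma(\tau)}(p)\,d\tau.\tag{3}$$
For uniform $Q$, this reads $G=X\circ\kappa_\gamma$.

### 2.3. Multiple reflections

Consider $k$ homogeneous layers over a half-space, at normal incidence, with a nonreflecting surface. Layer $j$ has two-way time $\tau_j>0$ and impedance $Z_j=\zeta_jp^{\gamma_j}$ [1], where $\zeta_j>0$ and $0<\gamma_j<1/2$. The half-space has index $k+1$. Put
$$r_j=\frac{Z_{j+1}-Z_j}{Z_{j+1}+Z_j},\qquad q_j=e^{-\tau_j\kappa_{\gamma_j}},$$
and assume that no $r_j$ vanishes identically. The trace with all internal multiples is $Y=SR_1$, where
$$R_{k+1}=0,\qquad R_j=q_j\,\frac{r_j+R_{j+1}}{1+r_jR_{j+1}}.\tag{4}$$

## 3. Blind seismic recovery

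### 3.1. Uniqueness

The transform $S$ is analytic at $p=0$, whereas $G$ has a branch point there. Continuing $Y$ once around the origin therefore gives the same wavelet multiplied by a different earth response. In effect, one trace supplies the two channels required by the cross-relation method of [11]. The theorems below show that these two channels never share a hidden factor.

**Theorem 1.** *Consider two models (3) with admissible wavelets, whose spectra $Y(i\omega)$ and $\tilde Y(i\omega)$ agree on an interval of positive frequencies. Then $k=\tilde k$, and for some $\lambda\ne0$,*
$$\tilde s=\lambda s,\qquad \tilde t_m=t_m,\qquad \tilde c_m=c_m/\lambda\qquad(1\le m\le k).$$
*Moreover, $Q$ and $\tilde Q$ have the same distribution of values on each interval $(t_{m-1},t_m)$. If both are constant between reflectors, they agree on $(0,t_k)$.*

**Theorem 2.** *Consider two models (4) with admissible wavelets, one of which has $k\ge2$. If their spectra agree on an interval of positive frequencies, then $k=\tilde k$, $\tau_j=\tilde\tau_j$ and $Q_j=\tilde Q_j$ for $j\le k$, and*
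$$(\tilde s,\tilde r_1,\dots,\tilde r_k)=\pm(s,r_1,\dots,r_k).$$

*Proof.* See Appendix A. □

Theorem 1 fixes the absolute reflector times, so even the usual shift ambiguity is absent. It applies to each trace of a volume separately, and the wavelet may change from trace to trace.

For uniform $Q$, sparsity can be exchanged for an arithmetic condition. The next statement adapts the expansion argument of [19].

**Proposition 3.** *Consider models $Y=S\cdot(X\circ\kappa_\gamma)$, where $0<\gamma<1/2$, $s$ is admissible, and $x$ is a nonzero real measure with $\inf\operatorname{supp}x>0$ and $\int e^{\epsilon t}d|x|<\infty$ for some $\epsilon>0$. If $\gamma$ is irrational, the spectrum on an interval of positive frequencies determines $\gamma$, and determines $(s,x)$ up to scale, among all such models.*

*Proof.* See Appendix A. □

By Niven's theorem on rational values of the tangent [20], $\gamma$ is irrational for every rational $Q>1/2$.

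### 3.2. Recovery-error bound

We now consider model (3) on the following class.

**(H1) Wavelets.** The set $\mathcal S$ consists of all real $s\in L^2(0,L)$ with $\|s\|_2\le M$ and $\max_{|\omega|\le1}|S(i\omega)|\ge1/M$.

**(H2) Reflectivities.** The set $\Theta$ is a finite union of compact sets of parameters (1), each with a fixed number $k\ge2$ of spikes. We fix the scale by $c_1=1$, and denote by $T$ the largest reflector time in $\Theta$. For each $x\in\Theta$, the entire function $X$ has at least one simple zero.

**(H3) Attenuation.** Fix $\gamma_+<1/2$. The exponent equals a constant $\gamma_m$ on $(t_{m-1},t_m)$, in one of two settings:

- *uniform:* all $\gamma_m$ equal one unknown $\gamma\in(0,\gamma_+]$;
- *layered:* the $\gamma_m$ are arbitrary unknowns in $[\gamma_-,\gamma_+]$, where $\gamma_->0$ is fixed.

The simple-zero condition is generic. For $k\ge2$, Hadamard's factorization shows that $X$ has zeros. A multiple zero occurs only if $-c_k$ is a critical value of $\sum_{m<k}c_me^{(t_k-t_m)z}$, and there are only countably many critical values.

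Let $d(x,\tilde x)=\max_m\max\{|t_m-\tilde t_m|,|c_m-\tilde c_m|\}$ if $k=\tilde k$, and let $d(x,\tilde x)=1$ otherwise. Let $\bar\gamma$ be the largest exponent in the two models, and define
$$D=d(x,\tilde x)+\frac1{\bar\gamma}\max_{m\le\min(k,\tilde k)}|\gamma_m-\tilde\gamma_m|.$$
With $\Lambda=L+2T$, we measure wavelet spectra and traces by
$$\|U\|_\Lambda=\sup_{p\in\mathbb C}|U(p)|e^{-\Lambda|p|},\qquad \|v\|_W=\max_{0\le t\le W}\Big|\int_0^tv(u)\,du\Big|.$$
Since $\|v\|_W\le\sqrt W\|v\|_{L^2(0,W)}$, the next theorem also covers noise of bounded energy.

**Theorem 4.** *Assume (H1)–(H3). There exist a record length $W$ and a constant $C$, depending only on the class, such that any two models in the class satisfy*
$$D+\|S-\tilde S\|_\Lambda\le\frac C{\bar\gamma}\,\|y-\tilde y\|_W.\tag{5}$$

*Proof.* See Appendix B. □

The bound is global: the two models need not be close or have the same number of reflectors. The wavelets range over an infinite-dimensional set. In the uniform setting $1/\bar\gamma\le4Q$, and $C$ does not depend on $Q$.

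For horizontal layers and a common wavelet, we observe $N$ traces
$$dz_\ell(t)=y(t)\,dt+\sigma\,d\xi_\ell(t),\qquad 0\le t\le W,\quad \ell=1,\dots,N,\tag{6}$$
where the $\xi_\ell$ are independent Brownian motions and $W$ is as in Theorem 4.

**Theorem 5.** *Assume (H1)–(H3) in the uniform setting.*

*(a) There is an estimator, using neither $Q$ nor the wavelet, such that for every model in the class*
$$\mathbb E\,d(\hat x,x)^2+\mathbb E\|\hat S-S\|_\Lambda^2\le C\min\Big\{1,\frac{Q^2\sigma^2}N\Big\},\qquad \mathbb E|\hat\gamma-\gamma|^2\le C\frac{\sigma^2}N.$$

*(b) Suppose that, for some $h_0>0$, $\Theta$ contains a spike train and all its delays by $h\in[0,h_0]$, and $\mathcal S$ contains a function in $C^2(\mathbb R)$ supported in $[h_0,L]$. Then for every $Q$ in the class, even if $Q$ is known,*
$$\inf_{\hat x}\ \sup_{s\in\mathcal S,\,x\in\Theta}\mathbb E\,d(\hat x,x)^2\ge c\min\Big\{1,\frac{Q^2\sigma^2}N\Big\}.$$
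*The constants $C,c>0$ depend only on the class.*

*Proof.* See Appendix C. □

Thus the $1/N$ law of [4] persists when the wavelet and $Q$ are unknown, but the dependence on attenuation is reversed. In the bound of [4], a small $Q$ is harmful because it blurs a known pulse. Here a large $Q$ is harmful, because attenuation is what distinguishes the earth from the source. Under the assumptions of (b), the worst-case error tends to zero exactly when $N/(Q^2\sigma^2)\to\infty$.

## 4. Examples

In this section $s_0$ denotes a smooth, nonzero wavelet of finite duration.

### 4.1. The attenuation law

Without attenuation, Theorem 2 fails for every pair of media. Write their responses as $A/B$ and $\tilde A/\tilde B$, where all four functions are transforms of finite spike trains. The wavelets with transforms $S_0B\tilde A$ and $S_0\tilde BA$ have finite duration, and both produce the trace $S_0A\tilde A$.

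Dissipation alone does not suffice either. For the Maxwell law $\kappa=\sqrt{p(p+\beta)}$, the function $\cosh(a\kappa)$ is entire, of exponential type, and bounded on the imaginary axis. Hence $2S_0\cosh(a\kappa)$ is the transform of a wavelet of finite duration. With the reflectivity $\delta_t$, it gives the same trace as $s_0$ does with $\delta_{t-a}+\delta_{t+a}$.

### 4.2. Non-sparse reflectivity

Suppose that $1-\gamma=a/b$ with positive integers $a,b$. Then $\kappa_\gamma^b$ is a multiple of $p^a$. For smooth compactly supported $x$, we can therefore exchange $b$ derivatives of $x$ for $a$ derivatives of $s_0$. So Proposition 3 needs irrationality, although Theorem 1 does not.

### 4.3. The factor Q affects amplitudes

The proof of Theorem 5(b) uses time shifts, but the same loss occurs when all times are known. Take
$$x=\delta_t+c\,\delta_{t+\Delta},\qquad s=s_0*(\delta_0+\tilde c\,\delta_\Delta),$$
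and obtain the second model by exchanging $c$ and $\tilde c$. Then
$$Y-\tilde Y=(\tilde c-c)\,S_0\,e^{-t\kappa_\gamma}\big(e^{-\Delta p}-e^{-\Delta\kappa_\gamma}\big),$$
so $\|y-\tilde y\|_2=O(\gamma|c-\tilde c|)$.

### 4.4. Convolution squares

Let $z$ be a spike train. Compare the model $(s_0,z*z,\gamma)$ with $(s_0*z,z,2\gamma)$. Their traces have transforms $S_0Z(\kappa_\gamma)^2$ and $S_0Z(p)Z(\kappa_{2\gamma})$. These agree at $\gamma=0$, as do their first derivatives in $\gamma$, so $\|y-\tilde y\|_2=O(\gamma^2)$. Thus (5) can fail in the uniform setting without the simple-zero condition.

## 5. Conclusions

Under the earth Q model, one trace separates an exponentially decaying wavelet from a finitely layered earth. For primaries and on the classes (H1)–(H3), the separation is Lipschitz stable, and for uniform $Q$ the worst-case noise amplification is of order $Q$.

These results describe the information contained in continuous-time data. The constant in (5) comes from a compactness argument and may be large, and we do not claim that the estimator is computationally efficient. Explicit constants, a fast algorithm, stability in the presence of multiples, and the sharp dependence on $Q$ in the layered setting remain open.

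## Appendix A. Uniqueness

Put $p=e^w$ and $f^+(w)=f(w+2\pi i)$. Call $f$ *periodic* if $f^+=f$. Let $\mathcal M$ be the field of meromorphic functions of $w$ of finite order. It is closed under differentiation and under $f\mapsto f^+$.

Let $\mathcal N$ be the space of finite real measures with compact support in $(1/2,1)$. For $\nu\in\mathcal N$, define
$$\Phi_\nu(w)=\int e^{aw}\,d\nu(a)\in\mathcal M,\qquad \operatorname{time}(\nu)=\int\sin(\pi a/2)\,d\nu(a).$$
Let $\mathcal R$ be the ring of finite sums $\sum_\nu f_\nu e^{-\Phi_\nu}$ with $f_\nu\in\mathcal M$. The first lemma is a case of Borel's theorem [21]; we include the standard short argument.

**Lemma 6.** *The functions $e^{-\Phi_\mu-\Phi_\nu^+}$, $(\mu,\nu)\in\mathcal N^2$, are linearly independent over $\mathcal M$.*

*Proof.* The function $\Phi_\mu+\Phi_\nu^+$ is the transform of the complex measure $d\mu+e^{2\pi ia}d\nu$, and it tends to zero as $w\to-\infty$. If it is a polynomial, it therefore vanishes, and so does the measure. Since $\sin2\pi a\ne0$ on $(1/2,1)$, the imaginary part gives $\nu=0$, and then $\mu=0$.

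Now take a shortest nontrivial linear relation and divide it by its first term:
$$1+\sum_{j\ge2}f_je^{g_j}=0,\qquad 0\ne f_j\in\mathcal M.$$
By the preceding paragraph, no $g_j$ is a polynomial. Differentiation gives the shorter relation $\sum_{j\ge2}(f_j'+f_jg_j')e^{g_j}=0$, whose coefficients must all vanish. Hence $f_2e^{g_2}$ is constant and $e^{g_2}$ has finite order. By Hadamard's theorem $g_2$ is a polynomial, a contradiction. □

In particular, each element of $\mathcal R$ has a unique expansion.

**Lemma 7.** *If $A,B\in\mathcal R$, $B\ne0$, and $A/B$ is periodic, then $A/B\in\mathcal M$.*

*Proof.* Write $A=\sum a_\nu e^{-\Phi_\nu}$ and $B=\sum b_\nu e^{-\Phi_\nu}$. The identity $AB^+=BA^+$ reads
$$\sum_\nu(b_\nu^+A-a_\nu^+B)\,e^{-\Phi_\nu^+}=0.$$
By Lemma 6, every bracket vanishes. Choosing $\nu$ with $b_\nu\neq0$ gives $A/B=a_\nu^+/b_\nu^+$. □

**Proof of Theorem 1.** Let $\nu_m$ be the image of the measure $d\tau/\cos(\pi\gamma(\tau)/2)$ on $(0,t_m)$ under the map $\tau\mapsto1-\gamma(\tau)$. Then $\Phi_m(e^w)=\Phi_{\nu_m}(w)$ and $\operatorname{time}(\nu_m)=t_m$. So the $\nu_m$ are distinct, and $0\ne G\in\mathcal R$.

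For small $\epsilon$, the functions $S(e^w)$ and $\tilde S(e^w)$ are analytic near the line $\operatorname{Im}w=\pi/2$ and on the half-plane $\operatorname{Re}w<\log\epsilon$. The identity $SG=\tilde S\tilde G$ continues along that line into the half-plane. There $G/\tilde G=\tilde S/S$ is periodic. Being meromorphic on $\mathbb C$, the ratio $G/\tilde G$ is periodic everywhere.

Lemma 7 gives $G=F\tilde G$ with $F\in\mathcal M$. By Lemma 6, the sets $\{\nu_m\}$ and $\{\tilde\nu_m\}$ coincide. Ordering them by time gives $\nu_m=\tilde\nu_m$ and $c_m=F\tilde c_m$. Thus $F$ is a constant $\lambda$, and $\tilde S=\lambda S$. Finally, $\sin(\pi a/2)\,d(\nu_m-\nu_{m-1})$, with $\nu_0=0$, is the distribution of $1-\gamma$ on $(t_{m-1},t_m)$. □

**Proof of Theorem 2.** We have $r_j\in\mathcal M$, $r_j^2\not\equiv1$ and $q_j\in\mathcal R$. Write $R_j=A_j/B_j$, where $A_{k+1}=0$, $B_{k+1}=1$ and
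$$A_j=q_j(r_jB_{j+1}+A_{j+1}),\qquad B_j=B_{j+1}+r_jA_{j+1}.$$

For a nonzero element of $\mathcal R$, call the sum of its terms of least time its *first part*, and the sum of those of greatest time its *last part*. Since $\mathcal R$ is an integral domain, first parts multiply, and so do last parts. By downward induction, all terms of $B_j$ have time at most $\tau_{j+1}+\dots+\tau_k$, and its first part is $1$. The first and last parts of $A_j$ are $r_jq_j$ and $r_kq_j\cdots q_k$.

Let $*$ be the automorphism of $\mathcal R$ that fixes $\mathcal M$ and sends $e^{-\Phi_\nu}$ to $e^{\Phi_\nu}$. With $A=A_1$ and $B=B_1$, the recursion gives the algebraic form of the classical energy identity [6]:
$$BB^*-AA^*=P:=\prod_{j=1}^k(1-r_j^2)\in\mathcal M\setminus\{0\}.\tag{7}$$

As in Theorem 1, $R_1/\tilde R_1$ equals $\tilde S/S$ on a left half-plane and is periodic. Lemma 7 yields $A\tilde B=F\tilde AB$ with $0\ne F\in\mathcal M$. Multiplying (7) by $\tilde B$, we obtain
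$$P\tilde B=B(\tilde BB^*-F\tilde AA^*).$$
Hence $\tilde B=uB$ with $u\in\mathcal R$. By symmetry $B=\tilde u\tilde B$, so $u\tilde u=1$. Least and greatest times add under multiplication, so all terms of $u$ have the same time. Comparing first parts in $\tilde B=uB$ gives $u=1$.

Therefore $B=\tilde B$ and $A=F\tilde A$. Subtracting the two versions of (7) gives
$$(1-F^{-2})AA^*=\tilde P-P\in\mathcal M.$$
We may assume $k\ge2$. The last part of $AA^*$ has time $\tau_2+\dots+\tau_k>0$, so $AA^*\notin\mathcal M$. It follows that $F=\pm1$.

Changing the signs of $\tilde s$ and of all $\tilde r_j$ leaves the trace unchanged, so we may take $F=1$. Then $s=\tilde s$ and $R_1=\tilde R_1$. Whenever $R_j=\tilde R_j\ne0$, the first parts of $A_j\tilde B_j=\tilde A_jB_j$ give $r_jq_j=\tilde r_j\tilde q_j$. By Lemma 6, $r_j=\tilde r_j$, $\tau_j=\tilde\tau_j$ and $\gamma_j=\tilde\gamma_j$. Inverting (4) gives $R_{j+1}=\tilde R_{j+1}$. Since $R_j=0$ exactly when $j=k+1$, the induction also gives $k=\tilde k$. □

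**Proof of Proposition 3.** Put $\alpha=1-\gamma$. The identity $SG=\tilde S\tilde G$ continues to small $p>0$. There we have convergent expansions
$$\frac{pS'}S=l+\sum_{n\ge1}a_np^n,\qquad \frac{pG'}G=\alpha m+\sum_{n\ge1}b_np^{\alpha n},$$
where $l$ and $m$ are the orders of vanishing of $S$ and $X$ at zero. The same holds for the second model, and we may compare coefficients of equal powers.

Since $X$ is not a monomial, some $b_n$ is nonzero. The irrational exponent $\alpha n$ must be a multiple of $\tilde\alpha$, so $\tilde\alpha$ is irrational too. The positive integer powers then give $a_n=\tilde a_n$. Hence $\tilde S=\lambda p^{\tilde l-l}S$, and $G=\lambda p^{\tilde l-l}\tilde G$ for all $p>0$.

The classical formula $\limsup_{z\to+\infty}z^{-1}\log|X(z)|=-\inf\operatorname{supp}x<0$ shows that the decay of $G$ determines $\alpha$. So $\alpha=\tilde\alpha$. The constant terms give $l+\alpha m=\tilde l+\alpha\tilde m$, and thus $l=\tilde l$. □

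## Appendix B. Proof of Theorem 4

The final step follows the usual compactness route to Lipschitz stability [22]. The main difficulties are that the wavelet is infinite-dimensional and that the problem degenerates as $\gamma\to0$.

Constants $C$ depend only on the class. Write $\theta=(x,\gamma_1,\dots,\gamma_k)$, $U=S-\tilde S$ and $e=y-\tilde y$. The transform of $e$ is
$$E=U\tilde G+S(G-\tilde G).\tag{8}$$

### B.1. Elementary estimates

For $0\le\gamma\le\gamma_+$ and $|\arg p|\le\pi$,
$$|\kappa_\gamma(p)|\le\sqrt2(1+|p|),\qquad|\partial_\gamma\kappa_\gamma(p)|\le C(1+|p|)^2.\tag{9}$$
Concavity of $\log\cos$ gives $\operatorname{Re}\kappa_\gamma(p)\ge(\operatorname{Re}p)^{1-\gamma}$ for $\operatorname{Re}p>0$. The gaps between spikes are bounded below on $\Theta$, and the amplitudes are bounded above. We can therefore fix $b\ge1$ so that the first spike dominates on $\operatorname{Re}p\ge b$. On this half-plane,
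$$|G(p)|\ge\tfrac12e^{-t_1\operatorname{Re}\kappa_{\gamma_1}(p)},\qquad|G(p)-\tilde G(p)|\le CD|p|^2.\tag{10}$$
The second bound follows from (9) and the mean value theorem if $k=\tilde k$, and from $D\ge1$ otherwise.

Let $J(r)=-\pi^{-1}\operatorname{Im}G(re^{i\pi})$ for $r>0$. We claim that
$$|J(r)|\le C\bar\gamma e^{2Tr},\qquad|J(r)-\tilde J(r)|\le C\bar\gamma De^{2Tr}.\tag{11}$$
In the layered setting this follows from (9), since $\bar\gamma\ge\gamma_-$. In the uniform setting $J=\gamma H$, where
$$H(r)=\sum_mc_me^{t_m\rho\cos\pi\gamma}\,\frac{\sin(t_m\rho\sin\pi\gamma)}{\pi\gamma},\qquad\rho=\kappa_\gamma(r).$$
The function $\sin u/u$ and its derivative are bounded. Hence $H$ is continuously differentiable in $(x,\gamma)$ up to $\gamma=0$, and $H$ and these derivatives are $O(e^{2Tr})$. This gives (11). We also record that
$$H(r)=-rX'(-r)\quad\text{when }\gamma=0.\tag{12}$$

For a fixed model, $G$ decays like $e^{-c|p|^{1/2}}$ or faster in a sector slightly wider than the right half-plane. On the slit plane it grows at most like $e^{c'|p|^\alpha}$ with $\alpha<1$. The inversion contour can thus be folded onto the cut, as in Pollard's formula [23]. The impulse response is therefore $\int_0^\infty e^{-rt}J(r)\,dr$ for $t>0$. Convolving with the wavelets, we obtain for $t\ge t_*:=\Lambda+2T+1$
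$$e(t)=\int_0^\infty e^{-rt}\big[S(-r)J(r)-\tilde S(-r)\tilde J(r)\big]\,dr.\tag{13}$$
By (11), the bracket is bounded by $C\bar\gamma(D+\|U\|_\Lambda)e^{(t_*-1)r}$. So $e$ extends analytically to $\operatorname{Re}t>t_*$, and there
$$|e(t)|\le C\bar\gamma(D+\|U\|_\Lambda).\tag{14}$$

### B.2. Controlling the wavelet

**Lemma 8.** *If $|U\tilde G|\le\eta|p|^2$ on $\operatorname{Re}p\ge b$, then $\|U\|_\Lambda\le C\eta$.*

*Proof.* Write $\Psi=\tilde t_1\kappa_{\tilde\gamma_1}$. By (10), $|U(p)|\le2\eta|p|^2e^{\operatorname{Re}\Psi(p)}$ on $\operatorname{Re}p\ge b$. By (9), this is the required bound on that half-plane.

On $\operatorname{Re}p\le b$, consider
$$f(p)=U(p)\,e^{L(p-b)}\,(2b-p)^{-2}\,e^{-\Psi(2b-p)}.$$
This function is analytic and bounded, because $s-\tilde s$ is supported in $[0,L]$. On the boundary line we have $2b-p=\bar p$, so $|f|\le2\eta$ there. The maximum principle for bounded functions gives $|f|\le2\eta$ throughout. By (9), $|U(p)|\le C\eta e^{\Lambda|p|}$. □

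Let $W>t_*$ and $\operatorname{Re}p\ge b$. Integration by parts gives
$$\Big|\int_0^We^{-pt}e(t)\,dt\Big|\le2|p|\,\|e\|_W.\tag{15}$$
By (14), the integral over $(W,\infty)$ is at most $Ce^{-bW}(D+\|U\|_\Lambda)$. Also $|S|\le C$ on this half-plane. Combining (8), (10) and Lemma 8,
$$\|U\|_\Lambda\le C_1\big(\|e\|_W+D+e^{-bW}\|U\|_\Lambda\big),$$
with $C_1$ independent of $W$. The norm $\|U\|_\Lambda$ is finite since $\Lambda\ge L$. Fix $W>t_*$ with $C_1e^{-bW}\le1/2$. Then
$$\|U\|_\Lambda\le C(\|e\|_W+D).\tag{16}$$
It remains to prove that $\bar\gamma D\le C\|e\|_W$.

### B.3. Limiting equations

Suppose this inequality fails for every $C$. Then there are pairs of models with $D_n>0$ and
$$\|e_n\|_W/(\bar\gamma_nD_n)\to0.$$
By (16), $\|U_n\|_\Lambda\le CD_n$. By (14), the functions $f_n=e_n/(\bar\gamma_nD_n)$ are uniformly bounded and analytic on $\operatorname{Re}t>t_*$. Their integrals over subintervals of $(t_*,W)$ tend to zero, so every locally uniform limit of a subsequence vanishes identically. Montel's theorem, (15) and dominated convergence now give
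$$f_n(t)\to0\quad(t>t_*),\qquad E_n(p)/D_n\to0\quad(\operatorname{Re}p\ge b).\tag{17}$$

Pass to a subsequence on which $k$ and $\tilde k$ are fixed and
$$\theta_n\to\theta,\quad\tilde\theta_n\to\tilde\theta,\quad\bar\gamma_n\to\bar\gamma,\quad D_n\to D_\infty,\quad S_n\to S,\quad\tilde S_n\to\tilde S,\quad U_n/D_n\to V.$$
The last three limits are locally uniform limits of entire functions. By (H1), $S$ and $\tilde S$ are not identically zero. Since $D_n$ is bounded, (17) gives
$$SG=\tilde S\tilde G.\tag{18}$$

If $D_\infty=0$, then $\theta=\tilde\theta$ and $S=\tilde S$. In this case we may also assume that
$$\frac{t_{n,m}-\tilde t_{n,m}}{D_n}\to\dot t_m,\qquad\frac{c_{n,m}-\tilde c_{n,m}}{D_n}\to\dot c_m,\qquad\frac{\gamma_{n,m}-\tilde\gamma_{n,m}}{\bar\gamma_nD_n}\to\mu_m.$$
These limits are not all zero, and $\dot c_1=0$. Let a dot denote the derivative in the direction $(\dot t_m,\dot c_m,\dot\gamma_m)$, where $\dot\gamma_m=\bar\gamma\mu_m$. Then (8) and (17) give
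$$VG+S\dot G=0.\tag{19}$$
We derive a contradiction in each of four cases.

### B.4. The limit has attenuation

*Case 1: $\bar\gamma>0$ and $D_\infty>0$.* By (18), $G/\tilde G$ is periodic in $w$. If all limiting exponents are positive, the proof of Theorem 1 and $c_1=\tilde c_1=1$ give $\theta=\tilde\theta$. This forces $D_\infty=0$.

Otherwise we are in the uniform setting with, say, $\tilde\gamma=0<\gamma$. Then $\tilde G$ is periodic, and hence so is $G$. Lemma 7 gives $G\in\mathcal M$, which contradicts Lemma 6.

*Case 2: $\bar\gamma>0$ and $D_\infty=0$.* With $\tau_j=t_j-t_{j-1}$, we have
$$\dot G=\sum_m(\dot c_m-c_m\dot\Phi_m)e^{-\Phi_m}\in\mathcal R,$$
$$\dot\Phi_m=\sum_{j\le m}\Big[\dot\tau_j+\tau_j\dot\gamma_j\Big(\frac\pi2\tan\frac{\pi\gamma_j}2-w\Big)\Big]\kappa_{\gamma_j}(e^w).$$
By (19), $F=\dot G/G$ is periodic. Lemmas 6 and 7 give $F=\dot c_m/c_m-\dot\Phi_m$ for every $m$, so each $\dot\Phi_m$ is periodic.

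A finite combination of the functions $e^{aw}$ and $we^{aw}$ with $1/2<a<1$ is periodic only if it vanishes. Hence every $\dot\Phi_m$ is zero. Taking successive differences gives $\dot\tau_m=\dot\gamma_m=0$. Finally $\dot c_m/c_m=F=\dot c_1=0$. All the limits $\dot t_m,\dot c_m,\mu_m$ therefore vanish, a contradiction.

### B.5. The limit is lossless

Now $\bar\gamma=0$, so the setting is uniform, $G=X$ and $\tilde G=\tilde X$. Equations (18) and (19) alone have nontrivial solutions. The late part of the trace supplies one more equation. By (13), $f_n$ is the Laplace transform of
$$\varphi_n(r)=\frac{\gamma_nS_n(-r)H_n(r)-\tilde\gamma_n\tilde S_n(-r)\tilde H_n(r)}{\bar\gamma_nD_n},\qquad|\varphi_n(r)|\le Ce^{(t_*-1)r}.$$
In both remaining cases, $\varphi_n$ converges pointwise to a continuous function. By (17), dominated convergence and uniqueness of the Laplace transform, this function is zero.

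*Case 3: $\bar\gamma=0$ and $D_\infty>0$.* We may assume that $\gamma_n/\bar\gamma_n\to a$ and $\tilde\gamma_n/\bar\gamma_n\to\tilde a$, where $\max(a,\tilde a)=1$. By (12), the vanishing of $\lim\varphi_n$ means that $aSX'=\tilde a\tilde S\tilde X'$. Dividing by (18),
$$a\,X'/X=\tilde a\,\tilde X'/\tilde X.$$
The residue at a simple zero of $X$ shows that $a$ is a nonnegative integer multiple of $\tilde a$. The residue at a simple zero of $\tilde X$ shows the converse. Thus $a=\tilde a=1$ and $X/\tilde X$ is constant. The normalization $c_1=\tilde c_1=1$ gives $x=\tilde x$. But then $D_\infty=d(x,\tilde x)+|a-\tilde a|=0$, a contradiction.

*Case 4: $\bar\gamma=0$ and $D_\infty=0$.* Here $\tilde\gamma_n/\bar\gamma_n\to1$, all $\mu_m$ equal one number $\mu$, and $\dot\gamma=0$. Write
$$\varphi_n=\frac{\gamma_n-\tilde\gamma_n}{\bar\gamma_nD_n}S_nH_n+\frac{\tilde\gamma_n}{\bar\gamma_n}\Big(\frac{U_n}{D_n}H_n+\tilde S_n\frac{H_n-\tilde H_n}{D_n}\Big),$$
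with the wavelet transforms evaluated at $-r$. Passing to the limit and using (12),
$$\mu SX'+VX'+S\dot X'=0.$$
By (19), $V=-S\dot X/X$. Substituting this and dividing by $SX$ gives
$$\mu\,X'/X+(\dot X/X)'=0.$$
The derivative of a meromorphic function has no residues, whereas $X$ has a zero. Hence $\mu=0$ and $\dot X=\lambda X$ for some constant $\lambda$. Since
$$\dot X(z)=\sum_m(\dot c_m-c_m\dot t_mz)e^{-t_mz},$$
we get $\dot t_m=0$ and $\dot c_m=\lambda c_m$. Finally $\lambda=\dot c_1=0$. All the limits vanish, a contradiction.

Therefore $\bar\gamma D\le C\|e\|_W$. Together with (16), this proves (5). □

## Appendix C. Proof of Theorem 5

Put $\varepsilon=\sigma/\sqrt N$. The average of the observations (6) is a sufficient statistic, and equals $\bar z(t)=\int_0^ty+\varepsilon\xi(t)$ for a Brownian motion $\xi$.

**(a)** Choose a countable family of models whose traces are dense, in the norm $\|\cdot\|_W$, among the traces of the class. Select the first model whose misfit $\max_{t\le W}|\bar z(t)-\int_0^t\hat y|$ is within $\varepsilon$ of the infimum. Then
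$$\|\hat y-y\|_W\le\varepsilon\Big(1+2\max_{t\le W}|\xi(t)|\Big).$$
Doob's inequality gives $\mathbb E\|\hat y-y\|_W^2\le C\varepsilon^2$. Now apply (5), using $\bar\gamma\ge\gamma\ge1/(4Q)$ and $|\hat\gamma-\gamma|\le\bar\gamma D$. The minimum with $1$ holds because $d$ and $\|\cdot\|_\Lambda$ are bounded on the class.

**(b)** We may assume $h_0\le1$. Let $x$ and $s$ be as in the hypothesis. For $0<h\le h_0$, let $\tilde x$ be $x$ delayed by $h$, and let $\tilde s(t)=s(t+h)$. Both models belong to the class, $d(x,\tilde x)=h$, and
$$Y-\tilde Y=SG\,\big(1-e^{h(p-\kappa_\gamma(p))}\big).$$
For $p=i\omega$ the exponent has nonpositive real part. By (9), the last factor is at most $Ch\gamma(1+|\omega|)^2$ in modulus. Since $s\in C^2$ has compact support and $G$ is bounded, Plancherel's theorem gives $\|y-\tilde y\|_2\le C_2h\gamma$.

Take $h=\min\{h_0,\varepsilon/(C_2\gamma)\}$. The Kullback–Leibler divergence between the two data distributions is at most $\|y-\tilde y\|_2^2/(2\varepsilon^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimate is at distance at least $h/2$ from $x$ or from $\tilde x$, so the two-point method [24] bounds the risk below by $h^2/16$. Since $1/\gamma\ge\pi Q$, this is at least $c\min\{1,Q^2\varepsilon^2\}$. □
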